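\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[a4paper,total={6in,8.5in}]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KS}{\mathsf{KS}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dto}{\xrightarrow{d}}

\title[Short proofs for empirical tilting]{Short proofs of the limit theorems for weighted empirical approximations of tilted distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A tilted distribution can be estimated by reweighting a sample from the untilted one. Iyer et al.\ found the limit law of the Kolmogorov--Smirnov error of this estimator and showed that the second moment of the weights determines its size. We give a short proof that needs no entropy estimates and no functional central limit theorem. Multiplying the summands by independent Gaussians turns the error process into a pinned, time-changed Brownian motion, and Jensen's inequality compares the two. The original tail bound lacks a factor of $2$ in its exponent, and we prove the sharp form. We also give short proofs of the three limit regimes for bounded distributions under a growing tilt, and of the super-polynomial cost of tilting unbounded ones.
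\end{abstract}

\maketitle

\section{INTRODUCTION}

Tilting multiplies a probability law by an exponential weight, so that outcomes of interest become typical. It is a standard device in rare event simulation. If the law is known only through a sample, one can tilt the empirical law instead, which is a form of self-normalized importance sampling. How large must the sample be for a given tilt? This question was studied by Iyer, Mandal, Gupta, Gupta, Bandyopadhyay, Bassamboo, Gupta and Juneja \cite{I}. The purpose of this article is to prove their main results more simply.

Let $X,X_1,X_2,\ldots$ be iid in $\R^d$, let $g:\R^d\to\R^d$ be measurable, and let $\theta\in\R^d$ satisfy $\E[e^{2\theta^Tg(X)}]<\infty$. Put
\[
W=\frac{e^{\theta^Tg(X)}}{\E[e^{\theta^Tg(X)}]},\qquad M_\theta=\E[W^2],
\]
and define $W_i$ from $X_i$ in the same way. The tilted vector $X_\theta$ has law $A\mapsto\E[W\1_{X\in A}]$. Given the sample, the estimator $R_{n,\theta}$ takes the value $X_i$ with probability $W_i/(W_1+\cdots+W_n)$.

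The first main theorem of \cite{I} concerns $d=1$ and a fixed tilt. It says that $\sqrt n$ times the Kolmogorov--Smirnov distance between these two laws converges to the supremum of a Gaussian process, whose mean and concentration are governed by $\sqrt{M_\theta}$. Its proof uses the bracketing central limit theorem, the functional delta method, covering numbers, and the inequalities of Dudley, Sudakov and Borell--TIS.

The closest subsequent work, and the simplest treatment we know, is that of Pournaderi \cite[Lemma 2.1, Theorem 3.1, Corollary 4.4]{P}. There the delta method is replaced by the identity \eqref{ratio} below, and the limit is written in the Brownian form \eqref{G}, with variance \eqref{var}. We use all three formulas. For bounded weights, an equivalent form of the limit is due to Gazin \cite{Ga}. In \cite{P}, convergence still comes from bracketing numbers and Ossiander's theorem, and the upper bound on the mean from Dudley's integral. Pournaderi and Xiang \cite{PX} obtained a finite-sample bound of order $\sqrt{M_\theta/n}$, also by bracketing.

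We replace these entropy arguments by one comparison with Brownian motion, valid for every $n$. It is an instance of Gaussian symmetrization, a classical technique (see \cite{GZ,LT}). What makes it sufficient here is that the symmetrized process is explicit and converges almost surely.

For growing tilts, the Gamma limit of $X_\theta$ goes back to Balkema, Kl\"uppelberg and Resnick \cite{BKR}. The sum of the weights was analysed by Ben Arous, Bogachev and Molchanov \cite{BBM} for unbounded variables, and by Grabchak and Molchanov \cite{GM} for bounded ones. Chatterjee and Diaconis \cite{CD} give general sample size bounds for importance sampling.

We do the following.
\begin{enumerate}[label=(\alph*)]
\item We prove the fixed-tilt theorem \cite[Theorem 1]{I}, with explicit constants. Its tail bound is false as printed. Our corrected bound implies the printed one in every case where that is true.
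\item We deduce the rate for varying tilts \cite[Theorem 2]{I} from the same comparison.
\item We prove the results for bounded distributions \cite[Theorems 4--6 and 8--10]{I} in all dimensions at once. For $d>1$ the hypothesis needs a repair, which we show to be necessary.
\item We show that no unbounded distribution with finite exponential moments can be tilted in this way with polynomially many samples.
\end{enumerate}
These results are stated in Sections~\ref{fixed}--\ref{unbdd} and proved in Appendices~\ref{appA}--\ref{appD}, in the same order.

\textbf{Notation}: For $d=1$, the CDFs of $X_\theta$ and $R_{n,\theta}$ are $F_\theta$ and $F_{n,\theta}$, the latter being random. We write $\|f\|=\sup_x|f(x)|$ and $\KS(R_{n,\theta},X_\theta)=\|F_{n,\theta}-F_\theta\|$. All our processes are right-continuous, so their suprema are measurable. Convergence in distribution is denoted by $\dto$.

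We use the following \emph{approximation principle} \cite[Theorem 3.2]{B}. In a separable metric space, suppose that $Y_n^k\dto Y^k$ for each $k$, that $Y^k\dto Y$, and that $\lim_k\limsup_n\E[\operatorname{dist}(Y_n,Y_n^k)]=0$. Then $Y_n\dto Y$.

\section{TILTING WITH $\theta$ HELD FIXED}\label{fixed}

Let $d=1$, and abbreviate $M=M_\theta$ and $F=F_\theta$. Let $B$ be a standard Brownian motion independent of the sample, and define
\begin{equation}\label{G}
V(x)=\E[W^2\1_{X\le x}],\qquad \G(x)=B(V(x))-F(x)B(M).
\end{equation}
Our standing assumption $M<\infty$ is implicit in \cite{I}. The monotonicity and continuity of $g$ assumed there are not needed.

\begin{theorem}\label{main}
Let $X$ have a continuous distribution. Put $Z=\|\G\|$ and $\sigma^2=\sup_x\Var\G(x)$. Then
\begin{enumerate}[label=(\alph*)]
\item $\sqrt n\,\KS(R_{n,\theta},X_\theta)\dto Z$;
\item $\sqrt{M/(2\pi)}\le\E[Z]\le\sqrt{8M/\pi}$;
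\item $\Prob(|Z-\E[Z]|>u)\le e^{-u^2/(2\sigma^2)}\le e^{-u^2/(2M)}$ for all $u>0$.
\end{enumerate}
\end{theorem}

In \cite{I}, the bound in (c) reads $e^{-u^2/M}$; a factor of $2$ is dropped there when the Borell--TIS inequality is applied. The next statement shows that our version loses nothing.

\begin{proposition}\label{sharp}
The inequality $\Prob(|Z-\E[Z]|>u)\le e^{-u^2/M}$ holds for all $u>0$ if and only if $\sigma^2\le M/2$. It fails for $X\sim N(0,1)$, $g(x)=x$ and $\theta=2$. No smaller universal constant can replace the $2$ in $e^{-u^2/(2M)}$.
\end{proposition}

We now describe the proof of Theorem~\ref{main}. Put $\overline W=\frac1n\sum_{i=1}^nW_i$. Clearing the denominator of $F_{n,\theta}$ gives a sum of centered iid terms:
\begin{equation}\label{ratio}
\G_n(x):=\sqrt n\,\overline W\,\bigl(F_{n,\theta}(x)-F(x)\bigr)=\frac1{\sqrt n}\sum_{i=1}^nW_i\bigl(\1_{X_i\le x}-F(x)\bigr).
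\end{equation}
We compare $\G_n$ with the process \eqref{G} run on the empirical clock:
\[
V_n(x)=\frac1n\sum_{i=1}^nW_i^2\1_{X_i\le x},\qquad \G_n^*(x)=B(V_n(x))-F(x)B(V_n(\infty)).
\]

\begin{lemma}\label{compare}
Let $X$ be any random variable. Let $p(f)=\|f\|$, or let $p(f)=\|f-f\circ q\|$ for a right-continuous step function $q:\R\to\R$. Then, for every $n$,
\[
\E[p(\G_n)]\le\sqrt{2\pi}\;\E[p(\G_n^*)].
\]
\end{lemma}

By the law of large numbers, $\G_n^*$ converges uniformly to the continuous process $\G$. The lemma therefore lets us replace $\R$ by a finite grid, where the ordinary central limit theorem gives (a). For (b), we bound $Z$ above by the range of $B$ on $[0,M]$, and below by $|\G|$ at a median of $X_\theta$. Part (c) is Gaussian concentration. The proofs are in Appendix~\ref{appA}.

\section{ACCURATE TILTING AS $\theta$ VARIES}\label{vary}

Lemma~\ref{compare} is not asymptotic and allows atoms, so it also covers tilts that change with $n$.

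\begin{theorem}\label{rate}
For any random variable $X$ and any $n\ge1$,
\[
\E[\KS(R_{n,\theta},X_\theta)]\le5\sqrt{M_\theta/n}.
\]
In particular, $s_n\KS(R_{n,\theta_n},X_{\theta_n})\to0$ in probability whenever $s_n^2M_{\theta_n}/n\to0$.
\end{theorem}

The second assertion is \cite[Theorem 2]{I}. The proof is in Appendix~\ref{appB}.

\section{TILTING IN THE WEIBULL REGIME}\label{weibull}

Let $d\ge1$, fix $\theta\ne0$, and consider the tilts $c\theta$ as $c\to\infty$. As in \cite{I}, the results are stated for $g(x)=x$, and other tilts are treated by applying them to $g(X)$.

Write $\ell(y)=\theta^Ty$, and suppose that $x_\theta$ maximizes $\ell$ on the support of $X$. Define
\[
D=\ell(x_\theta-X),\qquad U(t)=\Prob(D\le t),\qquad
\nu_t=\frac1{U(t)}\,\Prob\Bigl(\frac{x_\theta-X}{t}\in\cdot\Bigr),
\]
and let $S_r=\{y:0\le\ell(y)\le r\}$.

\begin{assumption}\label{rv}
There are $\alpha>0$ and a measure $\nu$ on $\{\ell>0\}$ such that, for every $r>0$, as $t\downarrow0$,
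\[
U(rt)/U(t)\to r^\alpha\qquad\text{and}\qquad \nu_t|_{S_r}\to\nu|_{S_r}\ \text{ weakly}.
\]
\end{assumption}

It follows that $\nu(S_r)=r^\alpha$. For $d=1$ and $\theta=1$, the first condition implies the second, with $d\nu(y)=\alpha y^{\alpha-1}dy$. In that case Assumption~\ref{rv} is exactly the Weibull regime of \cite[Assumption 1]{I}.

For $d>1$, \cite[Assumption 4]{I} asks only for vague convergence on the open half-space, under some regularly varying normalization, to a measure $\nu$ with $0<\nu(S_1)<\infty$. This does not imply the scaling limit in Theorem~\ref{true} below: adding an atom at $x_\theta$ preserves the hypothesis but makes the limit $\delta_0$. Conversely, suppose that this hypothesis and that scaling limit both hold. Multiplying the converging laws by $e^{\ell}\1_{S_r}$ then gives Assumption~\ref{rv}, once the homogeneous measure $\nu$ is scaled so that $\nu(S_1)=1$. Thus we cover every case in which the scaling limit claimed in \cite{I} is valid.

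\begin{theorem}\label{true}
Under Assumption~\ref{rv}, as $c\to\infty$,
\[
U(1/c)\,M_{c\theta}\to\frac{2^{-\alpha}}{\Gamma(1+\alpha)},\qquad
c(x_\theta-X_{c\theta})\dto\mu:=\frac{e^{-\ell}\,\nu}{\Gamma(1+\alpha)}.
\]
For $d=1$ and $\theta=1$, the law $\mu$ is $\mathrm{Gamma}(\alpha,1)$.
\end{theorem}

To describe the limits of the estimator, let $P_1,P_2,\ldots$ be the points of a Poisson random measure with intensity $\nu$, listed so that $\ell(P_1)<\ell(P_2)<\cdots$. For $0<\lambda<\infty$, put
\[
T_\lambda=\sum_ie^{-\lambda\ell(P_i)},\qquad
Q_\lambda=\frac1{T_\lambda}\sum_ie^{-\lambda\ell(P_i)}\delta_{P_i},\qquad Q_\infty=\delta_{P_1}.
\]
The sum $T_\lambda$ is a.s.\ finite, since its mean is $\Gamma(1+\alpha)\lambda^{-\alpha}$. Let $a_n$ be any $\frac1n$-quantile of $D$. We write $\Law$ for the conditional law given the sample, a random element of the space of probability measures with the weak topology.

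\begin{theorem}\label{three}
Under Assumption~\ref{rv}, let $c_n\to\infty$ and $M_{c_n\theta}/n\to\kappa\in[0,\infty]$. Put $\lambda=(2^\alpha\Gamma(1+\alpha)\kappa)^{1/\alpha}$ and $R_n=R_{n,c_n\theta}$.
\begin{enumerate}[label=(\alph*)]
\item If $\kappa=0$, then $\Law(c_n(x_\theta-R_n))\to\mu$ in probability.
\item If $0<\kappa<\infty$, then $\Law(c_n(x_\theta-R_n))$ converges in distribution to the image of $Q_\lambda$ under $y\mapsto\lambda y$. The mean of this random measure is not $\mu$.
\item If $\kappa=\infty$, then $\Law((x_\theta-R_n)/a_n)\dto\delta_{P_1}$, and $\ell(P_1)$ has the Weibull law $\Prob(\ell(P_1)>r)=e^{-r^\alpha}$.
\end{enumerate}
For $d=1$, $\KS(R_n,X_{c_n\theta})\to0$ in probability if and only if $\kappa=0$.
\end{theorem}

Taking expectations gives the limits of the unconditional laws. Since $M_{c\theta}=c^{\alpha+o(1)}$, the critical sample size is polynomial in the tilt. For example, if $X$ is uniform on $[0,1]$ and $\theta=1$, then $M_c\sim c/2$, $a_n=1/n$ and $\lambda=\lim c_n/n$.

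The proofs in Appendix~\ref{appC} use one dyadic tail bound and the Poisson limit of the binomial law. These replace the Tauberian theorem, Laplace functionals and recentered point processes of \cite{I}. Part (c) is the case $\lambda=\infty$ of the argument for (b).

\section{TILTING UNBOUNDED DISTRIBUTIONS}\label{unbdd}

The other half of the dichotomy in \cite{I} is that unbounded distributions need super-polynomially many samples. Let $X$ be real with $\E[e^{cX}]<\infty$ for all $c>0$, and let $g(x)=x$. A random vector is covered by projecting it on the direction of the tilt. Let $N(c)$ be the least $n$ such that $\Prob(\KS(R_{n,c},X_c)<\frac12)\ge\frac12$.

\begin{theorem}\label{hard}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $X$ is not bounded above, then $\limsup_{c\to\infty}\log N(c)/\log c=\infty$.
\item Let $X=\theta^TY$, where $|\theta|=1$ and $Y$ has a density asymptotic to $Le^{-K|y|^\beta}$ as $|y|\to\infty$, with $K,L>0$ and $\beta>1$. Then $\log N(c)\ge\delta c^{\beta/(\beta-1)}$ for some $\delta>0$ and all large $c$.
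\end{enumerate}
\end{theorem}

Part (b) is the setting of \cite[Section 6]{I}. We neither use nor reprove the asymptotics in \cite[Theorems 11--13]{I}, which proceed through $M_c$. That quantity is not the threshold here: a standard normal variable has $M_c=e^{c^2}$, yet $e^{(1/2+o(1))c^2}$ samples suffice \cite{CD}. The proof in Appendix~\ref{appD} uses only the fact that an accurate sample must reach the tilted median.

\section{CONCLUSION}

For a fixed tilt, one Brownian motion bounds the error at every sample size, describes its limit, and gives the size of that limit. For a growing tilt of a bounded law, the critical and undersampled regimes come from one Poisson limit. The Brownian comparison relies on the half-lines being nested, so it does not directly extend to multivariate distribution functions.

\appendix

\section{Proofs for Section~\ref{fixed}}\label{appA}

\subsection{The comparison, the limit and its mean}

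\begin{proof}[Proof of Lemma~\ref{compare}]
Put $\xi_i(x)=n^{-1/2}W_i(\1_{X_i\le x}-F(x))$. Let $\xi_i'$ be independent copies of these centered processes. Let $\gamma_i$ be iid standard normal variables, independent of everything else, with signs $\varepsilon_i$. Then
\begin{align*}
\E\,p\Bigl(\sum\xi_i\Bigr)
&\le\E\,p\Bigl(\sum(\xi_i-\xi_i')\Bigr)
=\E\,p\Bigl(\sum\varepsilon_i(\xi_i-\xi_i')\Bigr)\\
&\le2\,\E\,p\Bigl(\sum\varepsilon_i\xi_i\Bigr)
\le\sqrt{2\pi}\;\E\,p\Bigl(\sum\gamma_i\xi_i\Bigr).
\end{align*}
The first and last steps are Jensen's inequality, using $\E[\xi_i'(x)]=0$ and $\E[\gamma_i\mid\varepsilon_i]=\sqrt{2/\pi}\,\varepsilon_i$.

Given the sample, the process $n^{-1/2}\sum\gamma_iW_i\1_{X_i\le x}$, $x\in(-\infty,\infty]$, is centered Gaussian with covariance $V_n(x\wedge y)$. It therefore has the law of $B(V_n(\cdot))$. Hence $\sum\gamma_i\xi_i$ has the law of $\G_n^*$.
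\end{proof}

Let $\rho(t)=\max_{[0,t]}B-\min_{[0,t]}B$. The reflection principle and scaling give $\E[\rho(t)]=\sqrt{8t/\pi}$ and $\E[\rho(t)^2]=t\,\E[\rho(1)^2]<\infty$. Since $F(x)B(t)$ lies between $B(0)$ and $B(t)$,
\begin{equation}\label{range}
\|\G\|\le\rho(M),\qquad\|\G_n^*\|\le\rho(V_n(\infty)).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
Almost surely, $V_n\to V$ at all rationals and at $\pm\infty$. The convergence is uniform, because $V_n$ is monotone and $V$ is continuous. By continuity of $B$, $\|\G_n^*-\G\|\to0$ a.s. This sequence is bounded in $L^2$ by \eqref{range} and $\E[V_n(\infty)]=M$, so it also tends to $0$ in $L^1$.

Let $q_k(x)$ be $\lfloor kx\rfloor/k$ truncated to $[-k,k]$. By Lemma~\ref{compare},
\[
\limsup_{n\to\infty}\E\|\G_n-\G_n\circ q_k\|\le\sqrt{2\pi}\;\E\|\G-\G\circ q_k\|.
\]
The paths of $\G$ are continuous and vanish at $\pm\infty$, so the right side tends to $0$ as $k\to\infty$ by dominated convergence. In particular, $Z_k:=\|\G\circ q_k\|\to Z$ in $L^1$.

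For $x,y\in(-\infty,\infty]$ we have $\E[W\1_{X\le x}\cdot W\1_{X\le y}]=\E[B(V(x))B(V(y))]$, so $\G_n$ and $\G$ have the same covariance. As $q_k$ takes finitely many values, the multivariate central limit theorem gives $\|\G_n\circ q_k\|\dto Z_k$. By the approximation principle, $\|\G_n\|\dto Z$. Now use \eqref{ratio} and $\overline W\to1$ a.s.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
The upper bound follows from \eqref{range}. By independence of increments,
\begin{equation}\label{var}
\Var\G(x)=(1-F(x))^2\,V(x)+F(x)^2\,(M-V(x)).
\end{equation}
Choose $x$ with $F(x)=\frac12$. Then $\Var\G(x)=M/4$, and $\E[Z]\ge\E|\G(x)|=\sqrt{M/(2\pi)}$.
\end{proof}

\subsection{The tail bound}

The usual Gaussian concentration inequality gives Theorem~\ref{main}(c) with a prefactor $2$. The following variant of the argument of Bobkov, G\"otze and Houdr\'e \cite{BGH} serves only to remove it.

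\begin{lemma}\label{conc}
If $\zeta$ is standard normal in $\R^k$ and $f$ is $\sigma$-Lipschitz, then $\Prob(|f(\zeta)-\E f(\zeta)|>u)\le e^{-u^2/(2\sigma^2)}$ for all $u>0$.
\end{lemma}

\begin{proof}
Let $\zeta'$ be an independent copy of $\zeta$. The Gaussian covariance identity \cite[Section 1]{BGH} states that
\[
\Cov(h(\zeta),f(\zeta))=\int_0^1\E\bigl\langle\nabla h(\zeta),\nabla f\bigl(t\zeta+\sqrt{1-t^2}\,\zeta'\bigr)\bigr\rangle\,dt .
\]
It extends from smooth to Lipschitz functions by mollification. Thus the covariance is at most $\sigma\E|\nabla h(\zeta)|$.

Assume $\E f(\zeta)=0$ and put $H(s)=\Prob(|f(\zeta)|>s)$. For $s\ge0$ and $\delta>0$, take $h=\operatorname{sign}(f)\min\{(|f|-s)_+,\delta\}$. This function is $\sigma$-Lipschitz, and its gradient vanishes a.e.\ on the level sets $\{h=0\}$ and $\{h=\pm\delta\}$. Hence
\[
\delta(s+\delta)H(s+\delta)\le\E[f(\zeta)h(\zeta)]\le\sigma^2\bigl(H(s)-H(s+\delta)\bigr).
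\]
Iterating with $\delta=u/m$ gives $H(u)\le\prod_{j=1}^m\bigl(1+ju^2/(m\sigma)^2\bigr)^{-1}$. Let $m\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(c)]
The variable $Z_k$ has the law of $\max_j|\langle v_j,\zeta\rangle|$ for finitely many vectors with $|v_j|\le\sigma$. This is a $\sigma$-Lipschitz function of $\zeta$, so Lemma~\ref{conc} applies. Since $Z_k\to Z$ in $L^1$, the bound passes to $Z$. Finally, $\sigma^2\le M$ by \eqref{var}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{sharp}]
If $v=\Var\G(x)>0$, then as $u\to\infty$,
\[
\Prob(Z-\E[Z]>u)\ge\Prob(\G(x)>u+\E[Z])=e^{-(1+o(1))u^2/(2v)}.
\]
Together with Theorem~\ref{main}(c), this shows that the bound $e^{-u^2/(CM)}$ holds for all $u$ exactly when $2\sigma^2\le CM$.

Now let $X$ be standard normal, with CDF $\Phi$, and let $g(x)=x$. Then $F(x)=\Phi(x-\theta)$ and $V(x)=M\Phi(x-2\theta)$. Taking $x=3\theta/2$ in \eqref{var} gives $\sigma^2/M\ge\Phi(\theta/2)^3$. This exceeds $0.59$ for $\theta=2$, and tends to $1$ as $\theta\to\infty$.
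\end{proof}

\section{Proofs for Section~\ref{vary}}\label{appB}

\begin{proof}[Proof of Theorem~\ref{rate}]
By Lemma~\ref{compare}, \eqref{range} and Jensen's inequality,
\[
\E\|\G_n\|\le\sqrt{2\pi}\;\E\sqrt{8V_n(\infty)/\pi}\le4\sqrt M.
\]
Since $\|F_{n,\theta}-F\|\le1$, identity \eqref{ratio} gives $\|F_{n,\theta}-F\|\le n^{-1/2}\|\G_n\|+|\overline W-1|$. The last term has mean at most $\sqrt{M/n}$. The second assertion follows by Markov's inequality.
\end{proof}

\section{Proofs for Section~\ref{weibull}}\label{appC}

The function $U$ is positive, nondecreasing and bounded on $(0,\infty)$, and $U(2t)/U(t)\to2^\alpha$ at $0$. Hence $C=\sup_{t>0}U(2t)/U(t)$ is finite, and $\nu_t(S_{2^j})\le C^j$ for $j\ge0$. For every $b>0$ it follows that
\begin{equation}\label{tail}
\sup_{t>0}\int_{\{\ell>2^m\}}e^{-b\ell}\,d\nu_t\le\sum_{j\ge m}C^{j+1}e^{-b2^j}\longrightarrow0\qquad(m\to\infty).
\end{equation}

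\begin{proof}[Proof of Theorem~\ref{true}]
By Assumption~\ref{rv} and \eqref{tail}, the finite measures $e^{-b\ell}\nu_t$ converge weakly to $e^{-b\ell}\nu$, whose mass is $\Gamma(1+\alpha)b^{-\alpha}$. Take $t=1/c$. The law of $c(x_\theta-X_{c\theta})$ is $e^{-\ell}\nu_t$ divided by its mass, and
\[
U(t)M_{c\theta}=\int e^{-2\ell}\,d\nu_t\Big/\Bigl(\int e^{-\ell}\,d\nu_t\Bigr)^2.
\]
Both limits follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{three}(a)]
As in \cite{I}, this is Chebyshev's inequality. For a continuous $f$ with $|f|\le1$, put $h_n(x)=f(c_n(x_\theta-x))$ and $m_n=\E[h_n(X_{c_n\theta})]$. Then
\[
\E[h_n(R_n)\mid X_1,\ldots,X_n]-m_n=\frac{n^{-1}\sum_iW_i(h_n(X_i)-m_n)}{\overline W}.
\]
The numerator has mean $0$ and the denominator has mean $1$. Both have variance at most $4M_{c_n\theta}/n\to0$. By Theorem~\ref{true}, $m_n\to\int f\,d\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{three}(b) and (c)]
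We have $a_n\to0$ and $U(sa_n)\le1/n\le U(a_n)$ for $0<s<1$, so $nU(a_n)\to1$. Theorem~\ref{true} now gives $U(a_n)/U(1/c_n)\to\lambda^\alpha$. Since $U$ is monotone and $U(s/c_n)/U(1/c_n)\to s^\alpha$ for each $s>0$,
\[
\lambda_n:=c_na_n\to\lambda\in(0,\infty].
\]
The measure $\widehat Q_n=\Law((x_\theta-R_n)/a_n)$ gives the points $Y_i=(x_\theta-X_i)/a_n$, $i\le n$, weights proportional to $e^{-\lambda_n\ell(Y_i)}$. Both limits will follow once we show that $\widehat Q_n\dto Q_\lambda$.

Form $\widehat Q_n^r$ and $Q_\lambda^r$ in the same way as $\widehat Q_n$ and $Q_\lambda$, using only the points in $S_r$; take $\delta_0$ if there are none. The number of $Y_i$ in $S_r$ is binomial with mean $nU(ra_n)\to r^\alpha$, so its law tends to $\mathrm{Poisson}(r^\alpha)$. Given their number, these points are iid, with a law that tends to $r^{-\alpha}\nu|_{S_r}$. These two limits describe the points $P_i$ in $S_r$. For a fixed number of points, the weighted measure is jointly continuous in the points and in $\lambda\in(0,\infty]$ wherever the values of $\ell$ are distinct, which holds a.s.\ in the limit. Hence $\widehat Q_n^r\dto Q_\lambda^r$. Also $Q_\lambda^r\to Q_\lambda$ a.s.\ as $r\to\infty$.

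The total variation distance between $\widehat Q_n$ and $\widehat Q_n^r$, and so their Prokhorov distance, is at most $\widehat Q_n(\ell>r)$. Fix $0<b<\lambda$ and $0<s<r$, and take $n$ so large that $\lambda_n\ge b$. If some point lies in $S_s$, then each $Y_i$ outside $S_r$ has normalized weight at most $e^{-b(\ell(Y_i)-s)}$. Therefore
\[
\E[\widehat Q_n(\ell>r)]\le(1-U(sa_n))^n+nU(a_n)\,e^{bs}\int_{\{\ell>r\}}e^{-b\ell}\,d\nu_{a_n}.
\]
By \eqref{tail}, $\lim_r\limsup_n\E[\widehat Q_n(\ell>r)]\le e^{-s^\alpha}$, and $s$ is arbitrary. The approximation principle gives $\widehat Q_n\dto Q_\lambda$.

In (c), $\Prob(\ell(P_1)>r)=e^{-\nu(S_r)}=e^{-r^\alpha}$. For the last claim of (b), we use Mecke's formula \cite[Chapter 4]{LP}: for $\Pi=\{P_i\}$ and measurable $f\ge0$,
\[
\E\sum_{y\in\Pi}f(y,\Pi\setminus\{y\})=\int\E[f(y,\Pi)]\,d\nu(y).
\]
It shows that, under the mean of $Q_\lambda$, the variable $z=\lambda\ell(y)$ has density proportional to
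\[
z^{\alpha-1}e^{-z}\;\E\bigl[(e^{-z}+T_\lambda)^{-1}\bigr].
\]
The last factor is strictly increasing in $z$. So this law is not $\mathrm{Gamma}(\alpha,1)$, which is the law of $\ell$ under $\mu$.
\end{proof}

\begin{proof}[Proof of the last assertion of Theorem~\ref{three}]
If $\kappa=0$, apply Theorem~\ref{rate}. Conversely, suppose that $\KS(R_n,X_{c_n\theta})\to0$ in probability. This distance is bounded and invariant under affine changes of variable. By Theorem~\ref{true}, the unconditional law of $c_n(x_\theta-R_n)$ therefore tends to $\mu$. This contradicts (b) if $0<\kappa<\infty$. If $\kappa=\infty$, it contradicts (c), since then $\lambda_n\to\infty$ and $c_n|x_\theta-R_n|\to\infty$ in probability.
\end{proof}

\section{Proofs for Section~\ref{unbdd}}\label{appD}

\begin{proof}[Proof of Theorem~\ref{hard}]
Let $m_c$ be a median of $X_c$. If every sample point is below $m_c$, then $\KS(R_{n,c},X_c)\ge\frac12$. Also $\frac12\le\Prob(X_c\le m_c)\le e^{cm_c}/\E[e^{cX}]$. With a union bound, these facts give
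\begin{equation}\label{median}
N(c)\,\Prob(X\ge m_c)\ge\tfrac12,\qquad\E[e^{cX}]\le2e^{cm_c}.
\end{equation}

(a) By Markov's inequality and \eqref{median}, $\Prob(X\ge m_{2c})\le2e^{-c(m_{2c}-m_c)}$, and so
\[
m_{2c}-m_c\le c^{-1}\log(4N(2c)).
\]
If $N$ grew at most polynomially, summing over $c=2^j$ would show that $m_{2^j}$ is bounded above. But $m_c\ge c^{-1}\log(\frac12\E[e^{cX}])\to\infty$, because $X$ is not bounded above.

(b) Let $s=(c/(2K))^{1/(\beta-1)}$. Integrating over the unit ball centered at $s\theta$ gives
\[
\log\E[e^{cX}]\ge c(s-1)-K(s+1)^\beta-O(1)=\bigl(\tfrac12-o(1)\bigr)cs.
\]
By \eqref{median}, $m_c\ge s/3$ for large $c$. For large $m$ we have $\Prob(X\ge m)\le\Prob(|Y|\ge m)\le e^{-Km^\beta/2}$. The first inequality in \eqref{median} now gives $N(c)\ge\frac12e^{K(s/3)^\beta/2}$, as required.
\end{proof}

\end{document}
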